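# Residual Visual Autoregressive Transformers Can Decode Their KV Cache from Their Input

Claude

*Autonomous unpublished manuscript*

## Abstract

A Visual Autoregressive (VAR) transformer that generates an $n\times n$ map with $d$ channels is known to need $\Omega(n^2d)$ bits of KV cache when its keys and values are arbitrary. In a residual VAR transformer they are constrained, because each input is an up-interpolated sum of all earlier token maps. We determine the memory needed for such inputs. If token coordinates take $q$ equally spaced values and the interpolation weights have denominator $D$, it is

$$\Theta\Big(d\big(n^2\log\lceil q/D^2\rceil+n\log\lceil q/D\rceil+\log n\log q\big)\Big)$$

bits. For bilinear interpolation and fixed $q$, this is logarithmic in $n$ for $q\le4$, linear for $5\le q\le16$, and quadratic for $q\ge17$. The upper bound rebuilds all earlier inputs exactly, in a linear number of operations. The lower bound holds even for approximate attention. For randomly sampled tokens we prove a single sharp threshold: the memory is independent of $n$ for $q\le16$, and can be quadratic for $q=17$.

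## 1 Introduction

Visual Autoregressive transformers [TJY+24] generate an image as a pyramid of token maps, from coarse to fine. Every scale attends to the scales before it, so their keys and values are normally cached. Cao, Li, Ke, Liang, Shi and Song [CLK+25] formalized the compression of this cache as a streaming problem. They showed that $\Omega(n^2d)$ bits must be carried into the last iteration when $d=\Omega(\log n)$.

Their reduction chooses the last input independently of the earlier ones, and never uses the up-interpolation layer. Models such as [TJY+24, HLJ+25], however, predict *residuals*. They add each token map to a running sum, and the interpolated sum becomes the next input. Every input therefore depends on the whole history.

**Problem 1.1.** *Does the $\Omega(n^2d)$ barrier hold for the inputs that a residual VAR transformer receives?*

To study this, we keep the doubling scales, the scale-to-scale interpolation and the memory measure of [CLK+25], and add the residual update.

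**Definition 1.2** (Residual KV cache problem, informal version of Definition 3.3). At iteration $k$, an algorithm receives a $2^k\times2^k$ map $Y_k$ and must output its attention over $Y_0,\dots,Y_k$. The inputs satisfy $Y_{k+1}=U(Y_k+R_k)$, where $U$ is up-interpolation and $R_k$ is a map of codewords. The memory is the number of bits kept between iterations.

With unrestricted real residuals, $Y_k+R_k$ would say nothing about $Y_k$. With a finite codebook it says something, but different histories can still have the same sum.

**Problem 1.3.** *How does the optimal memory depend on the interpolation rule and the codebook?*

We answer both problems. Let $D=1,4,256$ for nearest-neighbor, bilinear and bicubic interpolation, respectively.

**Theorem 1.4** (Space complexity, informal version of Theorem 4.1). *For the codebook $\{0,\dots,q-1\}^d$, the optimal memory is*
$$\Theta\Big(d\big(n^2\log\lceil q/D^2\rceil+n\log\lceil q/D\rceil+\log n\log q\big)\Big).$$

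For fixed $q$, this gives three regimes.

| Interpolation | $\Theta(d\log n)$ | $\Theta(nd)$ | $\Theta(n^2d)$ |
|---|---|---|---|
| nearest | never | never | $q\ge2$ |
| bilinear | $q\le4$ | $5\le q\le16$ | $q\ge17$ |
| bicubic | $q\le256$ | $257\le q\le65536$ | $q\ge65537$ |

The reason is arithmetic. Two-dimensional interpolation divides by $D^2$, and adding an integer token map does not change fractional parts. The input therefore records almost every earlier token modulo $D^2$.

The linear regime comes from rare histories, and it disappears when tokens are sampled.

**Theorem 1.5** (Sampled tokens, informal version of Theorem 5.2). *Use bilinear interpolation, and let the sampler give every level probability at least a constant. For $q\le16$, a number of bits independent of $n$ gives exact attention with high probability. For $q\ge17$, uniformly random tokens require $\Omega_q(n^2d)$ bits.*

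As in [CLK+25], the current input is not counted as memory. Our results concern doubling scales. Released models use slower scale schedules, which we do not analyze.

### 1.1 Our Contributions

- We determine the space complexity of the residual KV cache problem up to an absolute constant. For binary tokens with bilinear or bicubic interpolation, it is $\Theta(d\log n)$, while storing the tokens takes $\Theta(n^2d)$.
- For bilinear interpolation, we show that the bound survives constant input noise. For $q\le3$, even the workspace of an attention layer can be reduced to $O(nd)$ numbers.
- We locate the exact threshold for sampled tokens.
- We show that under bilinear interpolation every finite codebook falls into one of the three regimes. Under the interpolation rule of [HLJ+25], every fixed codebook needs only logarithmic memory.

### 1.2 Roadmap

Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 proves the main theorem. Section 5 treats sampled tokens, and Section 6 treats other codebooks and direct interpolation. Section 7 concludes.

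## 2 Related Work

Our question draws on three lines of research.

### 2.1 Visual Autoregressive Models

Next-scale prediction with residual tokens is due to [TJY+24]. Infinity [HLJ+25] uses binary coordinates and bilinear interpolation. Codebooks with a few equally spaced levels per coordinate appear in [MMAT24].

The closest earlier idea is in HMAR [KLL+25]. Its authors state, without proof, that the running sum contains the information of all earlier scales, and they train a model that has no cache. Markov-VAR [ZLS+25] instead adds a history vector to make up for lost information. Our theorems quantify the missing information in the setting of Section 3, and they apply to a given network without retraining.

### 2.2 KV Cache Compression

Haris and Onak [HO25] proved space lower bounds for token-by-token attention, and [CLK+25] extended them to VAR. We borrow their method of reading cached values with sharply peaked queries.

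Nearly tight bounds are now known for streaming attention [CFI+26] and attention coresets [LAK26]. Their upper bounds are approximate and depend on a bound on the attention scores. Practical VAR methods evict or quantize cache entries [CBI+26, XLY+26]. Keys and values can also be recomputed exactly from hidden states [QZS+26], which still requires stored data for every token. Our upper bounds are exact and hold for all weights.

### 2.3 Pyramids and Coding with Side Information

Our update rule is the synthesis step of the Laplacian pyramid [BA83], which is redundant over the reals [DV03]. Storing only what the decoder's side information leaves undetermined is the idea of Slepian and Wolf [SW73].

Passing to first differences is standard for subdivision schemes [DGL91], and linear relations among interpolated pixels are used in image forensics [PF05]. Section 5 uses a Peierls-type union bound. Section 6.1 adapts the boundary-versus-area argument of the Garden of Eden theorem [Moo62, Myh63].

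## 3 Preliminary

Section 3.1 defines up-interpolation, Section 3.2 defines residual streams, and Section 3.3 states the compression problem.

Throughout, $n=2^N\ge16$, logarithms have base two, and indices start at zero. A map at scale $k$ has $2^k\times2^k$ positions and $d$ channels. Linear operations act on each channel separately.

### 3.1 Up-Interpolation

**Definition 3.1** (Up-interpolation layer). For $m$ a power of two and $z\in\mathbb R^m$, define $f=uz\in\mathbb R^{2m}$ by one of the following rules.

| Rule | $D$ | $Df_{2i}$ | $Df_{2i+1}$ |
|---|---|---|---|
| nearest | $1$ | $z_i$ | $z_i$ |
| bilinear | $4$ | $z_{i-1}+3z_i$ | $3z_i+z_{i+1}$ |
| bicubic | $256$ | $-9z_{i-2}+67z_{i-1}+225z_i-27z_{i+1}$ | $-27z_{i-1}+225z_i+67z_{i+1}-9z_{i+2}$ |

An index out of range is *clamped*, that is, replaced by the nearest valid index. For a square map $Z$, put $UZ:=uZu^\top$.

These are the usual half-pixel rules, with cubic parameter $-3/4$. In each case $u\mathbf 1=\mathbf 1$ and $Du$ is an integer matrix.

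### 3.2 Residual Streams

**Definition 3.2** (Residual stream). Let $\mathcal C\subset\mathbb R^d$ be a finite codebook with at least two elements. Let $R_0,\dots,R_{N-1}$ be token maps, where $R_k$ is at scale $k$ and has entries in $\mathcal C$. Their stream is
$$Y_0=0,\qquad Z_k=Y_k+R_k,\qquad Y_{k+1}=UZ_k.$$

Write $\mathcal C_q=\{0,\dots,q-1\}^d$. Since $U$ preserves constants, shifted and rescaled versions, such as $\{\pm d^{-1/2}\}^d$, reduce to $\mathcal C_q$.

### 3.3 KV Cache Compression for Residual Streams

**Definition 3.3** (Residual KV cache problem). Fix weights $W_Q,W_K,W_V$ and positional channels $P_0,\dots,P_N$, all known to the algorithm. At iteration $k=0,\dots,N$, the algorithm receives $Y_k$. Let $X_k=[Y_k,P_k]$, with one row per position, and let
$$(Q_k,K_k,V_k)=(X_kW_Q,\ X_kW_K,\ X_kW_V).$$
Let $\mathsf K_k$ and $\mathsf V_k$ stack the keys and values of scales $0,\dots,k$. The required output is
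$$\mathsf{Attn}(Q_k,\mathsf K_k,\mathsf V_k)=\operatorname{softmax}(Q_k\mathsf K_k^\top)\,\mathsf V_k,$$
with the softmax taken in each row.

The *memory* is the number of bits carried from one iteration to the next. Let $M(n,\mathcal C)$ be the least memory that suffices, for every choice of weights and positional channels, to succeed with probability $9/10$ on every stream.

**Remark 3.4.** Receiving $Y_k$ is equivalent to receiving the triple, as in [CLK+25], whenever the triple determines $Y_k$. This is the case in our lower bounds.

Our upper bounds recover $Y_0,\dots,Y_{k-1}$. They therefore also apply to networks of any depth, which can be rerun on the recovered inputs. Since the scales grow geometrically, these reruns increase the total arithmetic by a constant factor.

## 4 Tight Space Bounds for Residual Streams

Section 4.1 studies interpolation modulo powers of two. Sections 4.2 and 4.3 prove the two halves of the following theorem. Sections 4.4 and 4.5 treat noise and workspace.

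**Theorem 4.1** (Space complexity, formal version of Theorem 1.4). *For each rule in Definition 3.1 and all $q\ge2$ and $d\ge1$,*
$$M(n,\mathcal C_q)=\Theta\Big(d\big(n^2\log\lceil q/D^2\rceil+n\log\lceil q/D\rceil+\log n\log q\big)\Big),$$
*with absolute constants.*

*The upper bound is deterministic. It recovers all earlier inputs with $O(n^2d)$ arithmetic operations on $O(\log(nq))$-bit numbers. The lower bound holds with $O(\log n)$ positional channels, even if only the last output is required and each of its entries may have additive error $1/4$.*

The decoder first moves from fine to coarse and finds the fractional parts of all earlier maps. It then moves from coarse to fine and finds the tokens.

### 4.1 Up-Interpolation Modulo Powers of Two

Define
$$Tz=\Big(z_0,\ \frac{z_1-z_0}{D},\ \dots,\ \frac{z_{m-1}-z_{m-2}}{D}\Big),\qquad B=uT^{-1}.$$
The first column of $T^{-1}$ is $\mathbf 1$, and its other entries lie in $\{0,D\}$. Hence both $T^{-1}$ and $B$ are integer matrices.

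**Lemma 4.2.** *For every $t\ge0$ and $x\in\mathbb Z^m$, one can compute $x\bmod2^t$ from $Bx\bmod2^t$ with $O(m)$ operations modulo $2^t$. In particular, $u$ is injective.*

*Proof.* The case $m=1$ is immediate, so let $m$ be even. Put $f=Bx$. Let $\xi_j=x_j$ for $1\le j<m$, and let $\xi_j=0$ for all other $j$.

For the nearest rule, $f_{2i}-f_{2i-1}=\xi_i$. For the bilinear rule, $f_{2i+1}-f_{2i}=\xi_i+\xi_{i+1}$. In both cases substitution gives $\xi$.

For the bicubic rule,
$$f_{2i+1}-f_{2i}=-9\xi_{i-1}+85\xi_i+85\xi_{i+1}-9\xi_{i+2}\qquad(0\le i<m).$$
Since $9$ is odd, these equations successively express $\xi_2,\dots,\xi_{m+1}$ as affine functions of $\xi_1$ modulo $2^t$.

Any four consecutive coefficients of $\xi_1$ have even sum, and the coefficients for $j=-1,0,1$ are $0,0,1$. So the coefficient in $\xi_j$ is odd exactly when $j\equiv1,2\pmod4$. One of $m$ and $m+1$ has this form. The corresponding equation, $\xi_m=0$ or $\xi_{m+1}=0$, determines $\xi_1$ and hence all of $\xi$.

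In all three cases, $f_0$ is $x_0$ plus an integer combination of the $\xi_j$, which gives $x_0$. Finally, an integer vector in the kernel of $B$ vanishes modulo every $2^t$, so the kernel is trivial. ∎

For a map $E$, write $\widehat E=TET^\top$, so that $UE=B\widehat EB^\top$. Give each position $p$ a modulus
$$\omega(p)=\begin{cases}1&p=(0,0),\\ D&p\text{ elsewhere in the top row or left column},\\ D^2&\text{otherwise.}\end{cases}$$
Then
$$\omega(p)\widehat E(p)=E(p)+\big(\text{an integer combination of entries of }E\text{ before }p\text{ in raster order}\big).\tag{1}$$
For $p=(x,y)$ with $x,y\ge1$, the right side is the *mixed difference*
$$E(x,y)-E(x-1,y)-E(x,y-1)+E(x-1,y-1).$$

**Corollary 4.3.** *Let $E$ have dyadic rational entries. Then $UE\bmod1$ determines $\widehat E\bmod1$ and $E\bmod1$. If $UE$ is an integer map, then $E$ is an integer map whose mixed differences are divisible by $D^2$.*

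*Proof.* Choose $t$ such that $2^t\widehat E$ is an integer map. Apply Lemma 4.2 to the columns and then the rows of $B(2^t\widehat E)B^\top$. This gives $\widehat E\bmod1$, and hence $E\bmod1$, because $T^{-1}$ is an integer matrix. If $UE\equiv0\pmod1$, the result is $\widehat E\equiv0\pmod1$, which gives the last claim. ∎

### 4.2 Space Upper Bound for Exact Attention

**Definition 4.4** (Sketch). The sketch of a token map $R$ lists $\lfloor R(p)/\omega(p)\rfloor$ for every position and channel.

An entry of the sketch has $\lceil q/\omega(p)\rceil$ possible values, so it needs no storage when $q\le\omega(p)$. For $q\le D$, the sketch is just the top left token.

*Proof of the upper bound in Theorem 4.1.* On entering iteration $k\ge1$, the algorithm holds the sketches of $R_0,\dots,R_{k-2}$. Their total size is
$$O\Big(d\sum_{j=0}^{N-2}\big(\log q+2^j\log\lceil q/D\rceil+4^j\log\lceil q/D^2\rceil\big)\Big),$$
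which is the claimed bound. Given $Y_k$, the algorithm makes two passes.

**Fine to coarse.** For $j=k-1,\dots,0$, apply Corollary 4.3 to $Y_{j+1}=UZ_j$, known modulo $1$. This gives $\widehat Z_j\bmod1$ and $Z_j\bmod1$. Since $R_j$ is an integer map, $Y_j\equiv Z_j\pmod1$, and the pass can continue.

**Coarse to fine.** For $j=0,\dots,k-2$, suppose that $Y_j$ is known exactly, starting from $Y_0=0$. Then $\widehat R_j=\widehat Z_j-\widehat Y_j$ is known modulo $1$. Visit the positions in raster order. Equation (1) gives $R_j(p)\bmod\omega(p)$, and the sketch gives the quotient. This recovers $R_j$, and hence $Y_{j+1}=U(Y_j+R_j)$.

The algorithm now has every earlier input and can compute the attention output. It also inverts $U$ to obtain $Z_{k-1}$ from $Y_k$. If $k<N$, it appends the sketch of $R_{k-1}=Z_{k-1}-Y_{k-1}$.

All entries of $Z_j$ and $\widehat Z_j$ are multiples of $D^{-2(N+1)}$ and have magnitude at most $q\cdot\mathrm{poly}(n)$. So each use of Lemma 4.2, including the exact inversion of $U$, needs only $t=O(\log(nq))$. Scale $j$ costs $O(4^jd)$ operations. ∎

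### 4.3 Space Lower Bound for Approximate Attention

Call a family of streams *$\gamma$-confusable* if all its members have the same $Y_N$, and any two differ by at least $\gamma$ in some entry of some earlier $Y_k$.

**Lemma 4.5.** *For every codebook and $\gamma>0$, there are weights and $O(\log n)$ positional channels with the following property. A deterministic algorithm with memory $S$ computes the last output within additive error $1/4$ on at most $2^S$ members of any $\gamma$-confusable family.*

*Proof.* There are fewer than $2n^2$ positions in all scales together. Give them distinct addresses in $\{\pm1\}^{2N+1}$. Give each of the $n^2$ positions at scale $N$ a target, so that all $(n^2-1)/3$ earlier positions are targeted.

The positional channels hold a position's own address and that of its target. The key is the own address, the query is $\beta$ times the target's address, and the value is $Y_k(p)/\gamma$.

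The target's score exceeds every other score by at least $2\beta$. If $A$ bounds the entries of all inputs, the output differs from the target's value by at most $4n^2e^{-2\beta}A/\gamma$. Choose $\beta$ to make this at most $1/8$.

**Alice** holds a member of the family. She runs iterations $0,\dots,N-1$ and sends the state to Bob.

**Bob** runs iteration $N$ on the common input $Y_N$. A correct output gives him every entry of every earlier $Y_k$ within $3\gamma/8$, which identifies Alice's stream.

Thus each of the $2^S$ states is correct for at most one member. ∎

By fixing the random bits, a randomized algorithm needs $S\ge\log(0.9|\mathcal F|)$ for every such family $\mathcal F$.

*Proof of the lower bound in Theorem 4.1.* We construct a $1$-confusable family for each of the three terms.

At scale $N-2$, *mark* the $n/16$ indices congruent to $1$ modulo $4$. None of them is a boundary index. Each entry of $uz$ involves at most one marked index, with a weight of absolute value at most $1$.

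**Case 1: the quadratic term.** Set $R_j=0$ for $j<N-2$. Where both indices are marked, let each channel of $R_{N-2}$ be any multiple of $D^2$ in $[0,q-1]$. Set its other entries to zero.

Then $Y_{N-1}=UR_{N-2}$ is an integer map. Over all choices, each of its entries ranges within an interval of length at most $q-1$. Let $Y^*$ be the entrywise maximum over all choices, and put $R_{N-1}=Y^*-Y_{N-1}$. This is a valid token map, and $Z_{N-1}=Y^*$ for every choice.

Different choices give different integer maps $Y_{N-1}$, because $U$ is injective. The family has $\lceil q/D^2\rceil^{dn^2/256}$ members.

**Case 2: the linear term.** Use the same construction, but let each marked row of $R_{N-2}$ be constant in each channel, equal to any multiple of $D$ in $[0,q-1]$. Since $u\mathbf 1=\mathbf 1$, the map $UR_{N-2}$ is again an integer map, with the same bound on its range. The family has $\lceil q/D\rceil^{dn/16}$ members.

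**Case 3: the logarithmic term.** Let each $R_j$ be a constant map $c_j$, with $c_{2i}+c_{2i+1}=q-1$ in every channel. If $N$ is odd, set $c_{N-1}=0$. All inputs are integer constants, and $Y_N$ is fixed. The family has $q^{d\lfloor N/2\rfloor}$ members.

The largest of the three values of $\log|\mathcal F|$ is at least a third of their sum. ∎

**Remark 4.6.** The residual update is essential for the upper bound. If instead $Y_{k+1}=UR_k$, set $R_{N-1}=0$ and let $R_{N-2}$ vary. Lemma 4.5 with $\gamma=D^{-2}$ then gives $\Omega(n^2d\log q)$ for every $q\ge2$.

### 4.4 Noisy Inputs

For the rest of the paper, interpolation is bilinear unless stated otherwise.

Exact inputs have $\Theta(\log n)$ fractional bits. We show that a constant number of these bits determines the others.

If $f=uz$, then, with clamped indices,
$$2z_i=3f_{2i}-f_{2i-1}=3f_{2i+1}-f_{2i+2}.\tag{2}$$
Define the *checks* of a vector $f\in\mathbb R^{2m}$ by
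$$(Hf)_i=f_{2i-1}-3f_{2i}+3f_{2i+1}-f_{2i+2}\qquad(0\le i<m).$$
They vanish on the range of $u$. Conversely, if they vanish, define $z$ by (2); solving (2) for $f$ gives $f=uz$. Hence a square map is in the range of $U$ exactly when the checks of all its rows and columns vanish.

**Theorem 4.7.** *For every $q$, two distinct possible values of $Y_k$ differ by at least $1/32$ in some entry. So the memory bound of Theorem 4.1 still holds if each input entry has an adversarial error smaller than $1/64$.*

*Proof.* The vector $ue_i$ has two adjacent entries that are at least $3/4$, and further interpolation preserves this property. So $u^h$ has a row with weight at least $3/4$ on index $i$. The rows of $u^h$ are probability vectors. Choosing $i$ to maximize $|z_i|$ gives $\|u^hz\|_\infty\ge\frac12\|z\|_\infty$. Applying this along both axes gives, in the entrywise norm,
$$\|U^hW\|_\infty\ge\tfrac14\|W\|_\infty.$$

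Let $\Lambda_j$ be the group of sums $\sum_{i\le j}U^{j-i}A_i$, where $A_i$ is an integer map at scale $i$. A nonzero difference $E$ of two inputs lies in $\Lambda_k$. Choose the least $j$ such that $E=U^{k-j}W$ with $W\in\Lambda_j$.

If $j=0$, then $\|W\|_\infty\ge1$. Otherwise write $W=UW'+A$, with $W'\in\Lambda_{j-1}$ and $A$ an integer map.

Suppose that all checks of $A$ vanish. Then $A=UA'$, where $A'$ is dyadic by (2), and hence an integer map by Corollary 4.3. This contradicts the choice of $j$. So some check of $W$ is a nonzero integer, and $\|W\|_\infty\ge1/8$. In both cases $\|E\|_\infty\ge1/32$. ∎

### 4.5 Sub-quadratic Workspace

The decoder of Section 4.2 uses quadratic scratch space within an iteration. For binary and ternary tokens this can be avoided.

**Theorem 4.8.** *Let $q\le3$, and let all feature widths be $O(d)$. Suppose that the current input, the weights and the positional channels are read-only, and that the output is write-only. Then exact attention can be computed with a total workspace of $O(nd)$ numbers. Decoding adds $O(n^3d)$ operations to the $\Theta(n^4d)$ used for direct evaluation of attention.*

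*Proof.* Let $f=uz+r$ with $r\in\{0,1,2\}^{2m}$, so that $Hf=Hr$. Given $r_{2i-1}$ and $r_{2i}$, the $i$-th check gives $3r_{2i+1}-r_{2i+2}$. This number determines both entries. Starting from $r_{-1}=r_0$, we can therefore decode $r$ in one scan.

Every row and column of $Z_j$, for $j\ge1$, has this form. The top left token of $R_j$ thus yields its top row, and the top row yields all columns in one downward scan. The needed corner tokens are stored, except for the newest. That one follows from $Y_k(0,0)=\sum_{j<k}R_j(0,0)$.

Form a pipeline with one stage per scale. Stage $j$ receives the rows of $Y_{j+1}$, obtains those of $Z_j$ from (2), decodes those of $R_j$, and emits those of $Y_j=Z_j-R_j$. It holds $O(1)$ rows at a time. One pass over $Y_k$ therefore lists every earlier input, using $O(nd)$ numbers and $O(n^2d)$ operations.

Make one pass for each row of queries, keeping running softmax numerators and denominators as in [RS21]. Fold $W_K$ into the queries and apply $W_V$ after averaging. There are at most $n$ passes. ∎

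## 5 A Sharp Threshold for Sampled Tokens

Section 5.1 states the result. Sections 5.2 and 5.3 prove its two parts.

### 5.1 Spread Streams

**Definition 5.1.** A random stream over $\mathcal C_q$ is *$\mu$-spread* if the following holds at each scale, conditionally on the earlier scales. Tokens at different positions are independent, and every coordinate takes each of the values $0$ and $q-1$ with probability at least $\mu$.

This covers every VAR sampler with bounded logits, however those logits depend on the past.

**Theorem 5.2** (Sampled tokens, formal version of Theorem 1.5).

1. *Let $q\le16$, $\mu>0$ and $0<\delta<1/2$. There is an algorithm with memory $O_\mu(d\log(d/\delta))$ that, on any $\mu$-spread stream, is exact at all iterations with probability at least $1-\delta$.*
2. *Let $q\ge17$, and let all tokens be independent and uniform. For suitable weights, computing the last output within additive error $1/4$ with probability $9/10$ requires $\Omega_q(n^2d)$ bits as $n\to\infty$.*

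Part 1 is a statement about memory only. Its decoder uses exhaustive search, and its constant is very large.

The idea is that a wrong history must differ from the true one at many positions of some scale. Near each of them, the sampled tokens have a constant chance of making the difference permanent.

### 5.2 Upper Bound for $q\le16$

*Proof of Part 1.* Run the algorithm of Section 4.2 until it holds the sketches of all scales below $k_0$, where $k_0$ is chosen later. These take $O(d2^{k_0})$ bits. Afterwards, use any history that is consistent with the sketches and the current input.

**Step 1: signatures.** Fix a channel. An error requires a *rival*: a different history $R'_0,\dots,R'_h$ with the same stored sketches and with $Z'_h=Z_h$. The coarse-to-fine pass shows that a rival agrees with the true history below scale $k_0$.

For the analysis, extend the true stream indefinitely with independent uniform entries from $\{0,q-1\}$. Put $R'_j=R_j$ for $j>h$. The differences $E_j=Z'_j-Z_j$ satisfy
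$$E_j=UE_{j-1}+R'_j-R_j,\qquad E_{-1}=0,\tag{3}$$
and they vanish for $j\ge h$.

Descending from $j=h$ and using Corollary 4.3, each $E_j$ is an integer map with mixed differences divisible by $16$. So the *signature* $\sigma_j=E_j\bmod16$ has the form $\sigma_j(x,y)=a_x+b_y$.

Now fix any sequence $\sigma=(\sigma_j)$ of this form that is eventually zero. Define a process by (3), taking $R'_j$ to be the token map with
$$R'_j\equiv R_j+\sigma_j-UE_{j-1}\pmod{16}.$$
There is at most one such map, because $q\le16$. If there is none, the process stops. Its state at scale $j$ depends only on the true scales up to $j$.

Let $A_\sigma$ be the event that the process never stops and $E_j$ is eventually zero. A rival with signatures $\sigma$ implies $A_\sigma$. The zero sequence gives $R'=R$, so a rival has a last nonzero signature, at some scale $\ell\ge k_0$.

**Step 2: a fixed sequence is unlikely.** Let $|\sigma_j|$ be the number of nonzero entries of $\sigma_j$, and put $c_i=\mu^{1632+4i}/81$. We claim that
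$$\Pr[A_\sigma]\le\exp(-c_{\ell-j}|\sigma_j|)\qquad(2\le j\le\ell).\tag{4}$$

Condition on the scales up to $j$, and assume that the process has not stopped. At least $|\sigma_j|/9$ patches of size $3\times3$ contain a nonzero entry of $E_j$. Sorting them by position modulo $3$ gives at least $|\sigma_j|/81$ disjoint ones.

Define the *child* of a patch by replacing each index interval $[i,i+s-1]$ with $[2i+1,2i+2s-2]$ at the next scale. Interpolated values on the child are convex combinations of values on the patch. Disjoint patches have disjoint children. A $2\times2$ block has a $2\times2$ child. A $3\times3$ patch has five successive descendants of sides $4,6,10,18,34$, with $1632$ positions in total.

Every $3\times3$ array is given by a polynomial of degree at most two in each variable. In one dimension, interpolating the samples of a quadratic $\phi$ gives the samples of $\phi+\frac3{32}\phi''$ at the points $i\pm\frac14$. This map on quadratics is injective. So on the fifth descendant of each chosen patch, $U^5E_j$ is a nonzero polynomial of degree at most two in each variable.

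This polynomial has the same strict sign at all four corners of some grid cell. Indeed, any other cell has a zero of the polynomial on its boundary. At most four grid lines vanish identically, and each touches at most $66$ cells. Each remaining grid line has at most two zeros, and each zero touches at most four cells. This accounts for at most $4\cdot66+68\cdot8=808<33^2$ cells.

Choose such a $2\times2$ block, and suppose that its sign is positive. Call the patch *blocking* if the true token is $0$ on its five descendants, and also on the descendants of the block through scale $\ell+5$. At these positions $R'-R\ge0$. So, as long as the process continues, (3) makes $E$ positive on the block and on its descendants through scale $\ell+5$.

After scale $\ell$, all entries of $E$ are multiples of $16$. If $E\ge16$ on a block, then $E\ge16-15>0$ on its child, and so $E\ge16$ there too. A blocking patch therefore rules out $A_\sigma$. For a negative block, use $q-1$ in place of $0$.

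Each patch prescribes $1632+4(\ell-j)$ tokens, and different patches use disjoint positions. Reveal the tokens one at a time, scale by scale. Each has its prescribed value with conditional probability at least $\mu$, so these indicators dominate independent Bernoulli($\mu$) variables. The probability that no patch is blocking is at most
$$\big(1-\mu^{1632+4(\ell-j)}\big)^{|\sigma_j|/81},$$
which proves (4).

**Step 3: counting sequences.** Fix $\ell$, and put $m=2^\ell$ and $t_j=\lfloor|\sigma_j|/2^j\rfloor$. A signature is determined by any one row together with any one column. Some row and some column of $\sigma_j$ have at most $t_j$ nonzero entries. It follows that:

- $t_\ell\ge1$;
- scale $j$ has at most $256^{2^j}$ signatures;
- for $j\le\ell$ and $t\ge1$, at most $m^2(16m)^{2t}\le(16m)^{4t}$ of them have $t_j\le t$.

Choose $J=J(\mu)$ with $2^{-J}\ln256\le c_0/4$, and take $k_0\ge J+2$. The scales below $\ell-J$ then contribute at most $e^{c_0m/4}$ choices.

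Let $t=\max_{\ell-J\le j\le\ell}t_j$. Apply (4) at scale $\ell$ and at a scale attaining $t$, and take the geometric mean:
$$\Pr[A_\sigma]\le\exp\big(-c_0m/2-c_J2^{-J-1}tm\big).$$
The sum over all sequences whose last nonzero scale is $\ell$ is therefore at most
$$e^{-c_0m/4}\sum_{t\ge1}\Big((16m)^{4(J+1)}e^{-c_J2^{-J-1}m}\Big)^t\le e^{-c_0m/4},$$
once $m$ exceeds a constant depending on $\mu$.

Summing over $\ell\ge k_0$ and over channels bounds the error probability by $2d\exp(-c_02^{k_0}/4)$. This is at most $\delta$ for a choice with $2^{k_0}=O_\mu(\log(d/\delta))$. ∎

### 5.3 Lower Bound for $q\ge17$

*Proof of Part 2.* A *site* consists of a channel and a position $p$ at scale $N-2$ with both indices marked. Its entries are $R_{N-2}(p)$ and the sixteen entries of $R_{N-1}$ on the support of $Ue_p$. The $dn^2/256$ sites have disjoint sets of entries.

Call a site *active* if its entries are $(16,\mathbf 0)$ or $(0,16Ue_p)$. Both patterns are valid, and they contribute equally to $Z_{N-1}$. Sites are active independently, each with probability $2q^{-17}$.

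Condition on the set of active sites, of size $a$, and on all other entries. The stream is then uniform on a $1$-confusable family of size $2^a$. After fixing the algorithm's random bits, Lemma 4.5 bounds its success probability by
$$2^S\,\mathbb E[2^{-a}]=2^S(1-q^{-17})^{dn^2/256}.$$
Hence $S\ge q^{-17}dn^2/256-1$. ∎

## 6 Other Codebooks and Direct Interpolation

Section 6.1 allows arbitrary codewords. Section 6.2 allows each token map to be interpolated directly to a later scale.

### 6.1 Arbitrary Codebooks

**Theorem 6.1.** *For bilinear interpolation and any fixed codebook $\mathcal C$, the memory $M(n,\mathcal C)$ is $\Theta(\log n)$, $\Theta(n)$ or $\Theta(n^2)$.*

*If the codewords are linearly independent over $\mathbb Q$, which holds for almost every codebook, then $N\lceil\log|\mathcal C|\rceil$ bits suffice. This last bound assumes exact inputs, and it also holds for bicubic interpolation.*

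*Proof.* An *interior collision* is a pair of distinct histories $R_0,\dots,R_h$ and $R'_0,\dots,R'_h$ such that $Z_h=Z'_h$ and the token maps agree on the border at every scale. Define it in the same way for one-dimensional streams, where the border consists of the two endpoints.

Bilinear interpolation copies endpoints, so each side of a two-dimensional stream is a one-dimensional stream. In an interior collision, every difference $Z_j-Z'_j$ therefore vanishes on the border.

**Case 1: a two-dimensional interior collision exists.** For large $N$, put $s=N-1-h$ and fix the scales below $s$. Divide each later scale into $2^s\times2^s$ tiles. In each tile, independently use one of the two colliding histories.

On a map that vanishes on all tile borders, $U$ acts tile by tile. This is because an entry read across a border and its clamped replacement are both zero. By induction over the scales, all $2^{4^s}$ choices have the same $Z_{N-1}$. They form a $\gamma$-confusable family for some $\gamma>0$, so Lemma 4.5 gives $\Omega(n^2)$. Storing all tokens matches this.

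**Case 2: only a one-dimensional interior collision exists.** Tile it along one axis, and make the maps constant along the other. This gives $\Omega(n)$.

For the upper bound, store the border of each token map. These borders and $Y_k$ determine the border of $R_{k-1}$. Two consistent histories would then form a two-dimensional interior collision. So the history is unique, and $O(n)$ bits suffice.

**Case 3: neither exists.** Store the four corners of each token map. By the same argument, the corners and $Y_k$ determine the sides, and the sides determine the interior. This takes $O(\log n)$ bits.

For the lower bound, take two distinct codewords. Use them as constant maps, in either order, on each of $\lfloor N/2\rfloor$ pairs of consecutive scales.

Finally, write $Y_k=\sum_{c\in\mathcal C}Y_k^{(c)}c$, where $Y^{(c)}$ is the stream of the indicator maps of $c$. These streams have rational entries. If the codewords are independent over $\mathbb Q$, then $Y_k$ determines every $Y_k^{(c)}$. Apply Section 4.2 to them with $q=2\le D$. Together, their sketches amount to one token per scale. ∎

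### 6.2 Direct Interpolation

Place the entries of $R_j$ at the cell centers of a $2^j\times2^j$ grid on $[0,1]^2$. Let $\phi_j$ be their bilinear interpolant, clamped beyond the outermost centers. In the *direct stream*, $Y_k$ lists the values of $\sum_{j<k}\phi_j$ at the cell centers of scale $k$.

For doubling scales, this is the rule of [HLJ+25], which upsamples each token map to full size, adds them, and downsamples the sum. The sum is bilinear on each cell of scale $k$, so ordinary bilinear or area downsampling returns its value at the center.

**Theorem 6.2.** *For direct streams over any codebook, $N\lceil\log|\mathcal C|\rceil$ bits suffice for exact attention. For $\mathcal C_q$, the optimal memory is $\Theta(d\log n\log q)$.*

*Proof.* First work in one dimension, with arbitrary real token maps. Suppose that $\sum_{j<k}\phi_j$ vanishes at all cell centers of scale $k$. The sum is continuous, affine on each cell, and constant on the first cell. Moving from left to right shows that it vanishes everywhere.

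The slope of $\phi_j$ can change only at odd multiples of $2^{-j-1}$. These sets are disjoint for different $j$, so no slope changes at all. Each $\phi_j$ starts with slope zero, and is therefore constant.

Let $W_j$ be the space of sampled interpolants of scale-$j$ vectors whose first entry is zero. We have shown that sampling is injective for each scale, and that the sum $\mathbb R\mathbf 1+W_1+\dots+W_{k-1}$ is direct.

In two dimensions, a scale-$j$ map with zero top left entry is therefore sent injectively into
$$(W_j\otimes\mathbf 1)\oplus(\mathbf 1\otimes W_j)\oplus(W_j\otimes W_j).$$
These spaces are independent for different $j$. So two histories with the same $Y_k$ and the same top left tokens are equal.

It suffices to store these tokens, since the newest one follows from $Y_k(0,0)$. Case 3 of Section 4.3 gives the matching lower bound for $\mathcal C_q$. ∎

## 7 Conclusion

For residual streams, the size of the KV cache is governed by the number of quantization levels and the denominator of the interpolation weights. The quadratic barrier holds exactly when $q>D^2$. When $q\le D$, one stored token per scale recovers the entire cache, and this is optimal up to a constant factor.

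Three questions remain open: the space complexity for scale schedules that do not double, an efficient decoder for Theorem 5.2, and a procedure that decides the regime of a given rational codebook.
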